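\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\avg}{\frac{1}{t}\sum_{\tau=0}^{t-1}}
\newcommand{\ls}{\limsup_{t\to\infty}}

\begin{document}

\title{When Lyapunov Drift Bounds Hold with Probability 1: A Sharp Sample Path Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Lyapunov drift inequality bounds the time average expectation of a cost. We determine what the same inequality says about pure time averages. For an arbitrary non-negative Lyapunov function, with no moment, Markov, or stability assumption, the expectation bound holds with probability 1 up to a factor $\Gamma(c)$. Here $c$ measures the growth of the Lyapunov function on the scale $t/\log\log t$, and $\Gamma-1-\log\Gamma=c$. The factor is 1 when $c=0$ and is attained for every finite $c$. We then give an exact one-slot test for the bound to hold without loss, covering drift rates from Foster's criterion to geometric drift. For the quadratic drift-plus-penalty theorem, the known fourth moment hypothesis is replaced by sharp thresholds. A finite second moment is the exact requirement when queue changes have a conditional or a stationary envelope $Y$. When only their marginal distributions are dominated, the optimal moment condition is $\E{Y^2\sqrt{\log(2+Y)}}<\infty$.
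\end{abstract}

\section{Introduction}

Performance bounds for stochastic networks are usually proved with drift inequalities \cite{now}\cite{sno}. One finds a non-negative Lyapunov process $\Psi(t)$, a non-negative cost $f(t)$, and a constant $b$ such that, given the history $\Hs(t)$:
\begin{equation}\label{eq:intro1}
\E{\Psi(t+1)|\Hs(t)}-\Psi(t)\le b-f(t)
\end{equation}
Typically $f(t)$ combines queue backlog with a penalty such as power. If $\E{\Psi(0)}<\infty$, summing over slots gives:
\begin{equation}\label{eq:intro2}
\ls\avg\E{f(\tau)}\le b
\end{equation}
A network runs along a single sample path, so the guarantee of real interest is:
\begin{equation}\label{eq:intro3}
\ls\avg f(\tau)\le b\quad\mbox{with probability 1 (w.p.1)}
\end{equation}
Ergodic theorems often cannot supply (\ref{eq:intro3}), because policies may use the whole history and virtual queues can destroy irreducibility. Neely \cite{neely} proved (\ref{eq:intro3}) directly from the drift inequality when $\Psi$ is quadratic, $f$ grows linearly with backlog, and queue changes have bounded conditional fourth moments.

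This paper asks what separates (\ref{eq:intro2}) from (\ref{eq:intro3}) in general. The answer is the height of the peaks of $\Psi$.
\begin{itemize}
\item Inequality (\ref{eq:intro1}) alone implies the bound in (\ref{eq:intro3}) on almost every path with $\Psi(t)=o(t/\log\log t)$. When $\Psi(t)$ is of order $t/\log\log t$ the bound can fail, and we find the exact worst case (Theorem \ref{thm:main}).
\item A one-slot test controls the peaks. It applies to polynomial and exponential Lyapunov functions alike, and its integrability hypothesis is necessary and sufficient (Theorem \ref{thm:test}).
\item In the setting of \cite{neely} we find the sharp requirement under four kinds of information about queue changes (Theorems \ref{thm:quad} and \ref{thm:sharp}). Five of the six forms of stability in \cite{neely} need no such information (Theorem \ref{thm:free}).
\end{itemize}
Sharpness always refers to the worst process satisfying the stated hypotheses. A particular system may do better.

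\subsection{On earlier sample path bounds}

The proof in \cite{neely} applies a martingale strong law to the increments of $\Psi$. This calls for the square of the Lyapunov function, which is why fourth moments appear. Comparable losses occur elsewhere. For Markov chains that need not be irreducible, and for their numerical approximations, time averages are bounded for a fractional power of the Lyapunov function \cite{benaim}\cite{lamberton}. Sample path optimality in Markov decision problems is proved under second order conditions in \cite{hl}, and it can fail under a Lyapunov condition alone \cite{cavazos}.

For the drift-plus-penalty algorithm with bounded increments and slack constraints, Wei, Yu and Neely \cite{wei} give high probability convergence times. Hajek \cite{hajek} and Pemantle and Rosenthal \cite{pr} turn negative drift and conditional moment bounds into bounds on expectations at each fixed time. The latter work needs a conditional moment of order above 2.

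\subsection{Related laws of large numbers}

The Robbins--Siegmund theorem \cite{rs} treats (\ref{eq:intro1}) with $b$ replaced by a summable sequence. Theorem \ref{thm:main} is a counterpart for divergent sums. The scale $t/\log\log t$ is classical as a bound on the summands in a strong law \cite{prokhorov}\cite{freedman}. Here it bounds the level of the Lyapunov function. Elton \cite{elton} showed that identically distributed martingale differences need an $L\log L$ moment for the strong law. Our $\sqrt{\log}$ threshold is likewise a price for knowing only marginal distributions.

We borrow three devices: the multiplicative supermartingale of Donsker and Varadhan \cite{dv}, the good-$\lambda$ method for martingales \cite{burkholder}, and the Calder\'on--Zygmund selection of maximal intervals.

\subsection{Paper Outline}

Section \ref{sec:results} states the results. Section \ref{sec:main} proves the sample path law and derives from it a test on the peaks of $\Psi$. Sections \ref{sec:general} and \ref{sec:quad} verify that test for general and for quadratic Lyapunov functions. Section \ref{sec:app} gives applications, including networks whose traffic has infinite variance. The examples that establish sharpness are in the appendices.

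\section{The Drift Theorems}\label{sec:results}

Time is slotted, $t\in\{0,1,2,\ldots\}$, and the history $\Hs(t)$ is an increasing family of $\sigma$-fields. Let $\Psi(t)$, $f(t)$, $b(t)$ be finite, non-negative, and $\Hs(t)$-measurable. Define the drift $\Delta(t)\triangleq\E{\Psi(t+1)|\Hs(t)}-\Psi(t)$, and suppose that for all $t$:
\begin{equation}\label{eq:drift}
\Delta(t)\le b(t)-f(t)
\end{equation}
Write $F(t)\triangleq\sum_{\tau<t}f(\tau)$ and $S(t)\triangleq\sum_{\tau<t}b(\tau)$. Logarithms are natural unless a base is shown, and $\log^+x\triangleq\max[\log x,0]$. The following standard fact is obtained by summing (\ref{eq:drift}).

\begin{thm}\label{thm:exp} (Drift Bound with Expectations \cite{now}\cite{mt}) Under (\ref{eq:drift}), $\E{F(t)}\le\E{\Psi(0)}+\E{S(t)}$ for all $t$.
\end{thm}

\subsection{Main Result of This Paper}

For $c\ge0$, let $\Gamma(c)$ be the unique solution in $[1,\infty)$ of:
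\[ \Gamma-1-\log\Gamma=c \]
Thus $\Gamma(0)=1$. Set $\Gamma(\infty)=\infty$. Define the normalized peaks $m_k\triangleq2^{-k}\max_{2^k\le t<2^{k+1}}\Psi(t)$.

\begin{thm}\label{thm:main} (Sample Path Drift Law) Assume only (\ref{eq:drift}).

(a) On the event $\{S(t)\to\infty\}$, with probability 1:
\begin{equation}\label{eq:law}
\ls\frac{F(t)}{S(t)}\le\Gamma(c),\qquad\mbox{where }c\triangleq\ls\frac{\Psi(t)\log\log S(t)}{S(t)}
\end{equation}

(b) Suppose $b(t)=b$ is constant. On the event that $\sum_km_k^q<\infty$ for some $q>0$, we have $\ls F(t)/t\le b$ with probability 1.

(c) For every $0<c<\infty$ there is a process $Q(t)\ge0$ that satisfies (\ref{eq:drift}) with $\Psi=Q^2$, $f=Q$, $b=1$, and for which (\ref{eq:law}) holds w.p.1 with equality and with this value of $c$.
\end{thm}

Parts (a) and (b) are complementary. Part (b) allows occasional peaks above $t/\log\log t$, which is needed to reach exact moment thresholds.

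Suppose $\Delta(t)\le b$ for a constant $b>0$, and take $f(t)=b-\Delta(t)$. On almost every path with $c=0$, and on almost every path covered by (b), we obtain:
\begin{equation}\label{eq:star}
\liminf_{t\to\infty}\avg\Delta(\tau)\ge0
\end{equation}
Once (\ref{eq:star}) is known, every drift inequality for $\Psi$ can be averaged along the path.

\subsection{A One-Slot Test}

A \emph{rate function} is a non-decreasing $g:[1,\infty)\to(0,\infty)$ such that $g(x)/x$ is non-increasing, normalized so that $g(1)\le1/2$. Suppose $\Psi(t)\ge1$, fix constants $a,b\ge1$, and define:
\[ f(t)\triangleq b\,1\{\Psi(t)\le a\}-\Delta(t),\qquad Z(t)\triangleq\left(\sqrt{\Psi(t+1)}-\sqrt{\Psi(t)}\right)^2 \]
Consider the following conditions, for all $t$ and all $y\ge0$. Here $Y\ge0$ is a random variable and $C_0$ is a constant.
\begin{align}
f(t)&\ge g(\Psi(t))\label{eq:foster}\\
\Pr[\Psi(t+1)>\Psi(t),\ Z(t)>y\,g(\Psi(t))\,|\,\Hs(t)]&\le\Pr[Y>y]\label{eq:up}\\
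\E{Z(t)|\Hs(t)}&\le C_0f(t)\label{eq:var}
\end{align}
Condition (\ref{eq:foster}) is Foster's criterion for constant $g$ and geometric drift for linear $g$. It includes the subgeometric conditions of \cite{douc}. If $\E{Y}<\infty$ and (\ref{eq:up}) holds without the restriction to upward moves, then (\ref{eq:var}) is automatic.

\begin{thm}\label{thm:test} (General Lyapunov Functions) Fix a rate function $g$ and the law of $Y$.

(a) If $\E{Y}<\infty$, every process satisfying (\ref{eq:foster})--(\ref{eq:var}) has:
\[ \lim_{t\to\infty}\frac{\Psi(t)}{t}=0,\qquad\lim_{t\to\infty}\avg\Delta(\tau)=0\quad(w.p.1) \]

(b) If $\E{Y}=\infty$, some process satisfying (\ref{eq:foster})--(\ref{eq:var}) violates (\ref{eq:star}) w.p.1. If $g$ is unbounded, this process has $\ls\avg g(\Psi(\tau))=\infty$ w.p.1.
\end{thm}

\subsection{The Drift-Plus-Penalty Theorem}

Let $\Q(t)\in\mathbb{R}^K$ be an $\Hs(t)$-measurable backlog vector and $p(t)$ an $\Hs(t+1)$-measurable penalty. For weights $w_k>0$, put $\|\Q\|^2\triangleq\frac12\sum_kw_kQ_k^2$, and let $\Delta(t)$ be the drift of $\|\Q(t)\|^2$. As in \cite{neely}, assume there are constants $B$, $p^*$, $p_{min}$, $V\ge0$, $\epsilon>0$ such that:
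\begin{gather}
\Delta(t)+V\E{p(t)|\Hs(t)}\le B+Vp^*-\epsilon\sum_{k=1}^K|Q_k(t)|\label{eq:dpp}\\
\E{p(t)|\Hs(t)}\ge p_{min},\qquad\sum_{t=0}^\infty\frac{\E{p(t)^2}}{(t+1)^2}<\infty\label{eq:pen}
\end{gather}
The desired conclusions are:
\begin{align}
\ls\avg p(\tau)&\le p^*+\frac BV\qquad(\mbox{if }V>0)\label{eq:c1}\\
\ls\avg\sum_{k=1}^K|Q_k(\tau)|&\le\frac{B+V(p^*-p_{min})}{\epsilon}\label{eq:c2}
\end{align}
Let $d(t)\triangleq\|\Q(t+1)-\Q(t)\|$. Below, $\ell$ denotes a positive, continuous, non-decreasing function on $[0,\infty)$.

\begin{thm}\label{thm:quad} (Quadratic Lyapunov Functions) Assume (\ref{eq:dpp})--(\ref{eq:pen}). Then (\ref{eq:c1})--(\ref{eq:c2}) hold on almost every path with $\|\Q(t)\|=o(\sqrt{t/\log\log t})$. They hold w.p.1, together with $\|\Q(t)\|=o(\sqrt t)$, if any one of the following is true for all $t$ and all $y\ge0$:

(A) $\Pr[\,\|\Q(t+1)\|-\|\Q(t)\|>y\,|\,\Hs(t)]\le\Pr[Y>y]$, where $\E{Y^2}<\infty$.

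(B) $d(t)\le Y(t)$, where $Y(t)$ is any stationary process with $\E{Y(0)^2}<\infty$.

(C) $\Pr[d(t)>y]\le\Pr[Y>y]$, where $\E{Y^2\sqrt{\log(2+Y)}}<\infty$.

(D) $\E{d(t)^2\ell(d(t))}\le D$ for a constant $D$, where $\int_1^\infty\frac{dy}{y\ell(y)}<\infty$.
\end{thm}

For ordinary queues, (A) can be verified from the arrivals alone. Conditions (B)--(D) involve no conditioning, and (B) requires no mixing. The main theorem of \cite{neely} follows from (D) with $\ell(y)=1+y^2$.

\begin{thm}\label{thm:sharp} (Sharpness) In each of the following cases there is a single queue $Q(t)\ge0$, with $Q(0)=0$ and $\|Q\|=Q$, such that $\Delta(t)\le1-Q(t)$ for all $t$ and yet $\ls\avg Q(\tau)=\infty$ w.p.1.

(a) For any $Y\ge1$ with $\E{Y^2}=\infty$, one can have $d(t)\le Y(t)$, where the $Y(t)$ are i.i.d. copies of $Y$ and $Y(t)$ is independent of $\Hs(t)$.

(b) For any $\ell$ with $\ell(y)=o(\sqrt{\log y})$, one can have $\Pr[d(t)>y]\le\Pr[Y>y]$ for all $t$ and $y$, for some $Y$ with $\E{Y^2\ell(Y)}<\infty$.

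(c) For any $\ell$ with $\int_1^\infty\frac{dy}{y\ell(y)}=\infty$, one can have $\E{d(t)^2\ell(d(t))|\Hs(t)}\le\ell(1)$ for all $t$.
\end{thm}

By Theorem \ref{thm:exp}, each of these queues has time average expected backlog at most 1.

\subsection{Queue Stability}

Six forms of stability are considered in \cite{neely}. Three concern expectations, and are shown there to follow from the drift condition when $\E{\|\Q(0)\|^2}<\infty$. The other three are rate stability, tightness of the empirical backlog distribution, and the bound (\ref{eq:c2}). Only the last needs a hypothesis on queue changes.

\begin{thm}\label{thm:free} Assume only (\ref{eq:dpp})--(\ref{eq:pen}). Then with probability 1:

(a) $\Q(t)/t\to0$.

(b) $\ls\avg\|\Q(\tau)\|^\gamma<\infty$ for every $0<\gamma<1$. In particular, $\ls\avg1\{\|\Q(\tau)\|>q\}\to0$ as $q\to\infty$.

(c) The penalty bound (\ref{eq:c1}) holds, provided $\E{p(t)|\Hs(t)}$ is bounded above by a constant.
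\end{thm}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

The growth condition in Theorem \ref{thm:quad} is close to necessary on each individual path. If a queue falls by at most $\mu$ per slot, a backlog $Q(t)$ contributes at least $Q(t)^2/(2\mu)$ to the cumulative backlog over the next $\lceil Q(t)/\mu\rceil$ slots. A finite time average therefore forces $Q(t)=O(\sqrt t)$.

\section{Convergence of Time Averages --- Proving Theorem \ref{thm:main}}\label{sec:main}

We use three standard martingale facts \cite{williams}.
\begin{itemize}
\item (Maximal inequality) A non-negative supermartingale $M(t)$ satisfies $\Pr[\sup_tM(t)\ge x]\le\E{M(0)}/x$.
\item (L\'evy's Borel--Cantelli lemma) Let $\mathcal{G}_n$ be a filtration and $E_n\in\mathcal{G}_{n+1}$. On the event $\sum_n\Pr[E_n|\mathcal{G}_n]<\infty$, w.p.1 only finitely many $E_n$ occur.
\item (Kolmogorov's strong law) Martingale differences $X(t)$ with $\sum_t\E{X(t)^2}/(t+1)^2<\infty$ have time average 0 w.p.1.
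\end{itemize}

\subsection{A Finite Time Inequality}

\begin{lem}\label{lem:log} Assume (\ref{eq:drift}). Let $\sigma$ be a finite stopping time, let $r>0$, and let $u(t)$ be positive, non-increasing, and $\Hs(t)$-measurable. Given $\Hs(\sigma)$, with probability at least $1-e^{-r}$ we have for all $t\ge\sigma$:
\begin{equation}\label{eq:log}
\sum_{\tau=\sigma}^{t-1}\frac{f(\tau)}{u(\tau)+\Psi(\tau)}\le\sum_{\tau=\sigma}^{t-1}\frac{b(\tau)}{u(\tau)}+\log\frac{u(\sigma)+\Psi(\sigma)}{u(t)}+r
\end{equation}
\end{lem}
\begin{IEEEproof}
Put $W(t)=u(t)+\Psi(t)$. Since $1+x\le e^x$:
\[ \E{W(t+1)|\Hs(t)}\le W(t)+b(t)-f(t)\le W(t)\exp\left(\frac{b(t)-f(t)}{W(t)}\right) \]
Hence the following process, started at time $\sigma$, is a non-negative supermartingale with initial value 1:
\[ \frac{W(t)}{W(\sigma)}\exp\left(\sum_{\tau=\sigma}^{t-1}\frac{f(\tau)-b(\tau)}{W(\tau)}\right) \]
It stays below $e^r$ with conditional probability at least $1-e^{-r}$. Take logarithms and use $W\ge u$.
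\end{IEEEproof}

\subsection{Proof of Part (a)}

Fix rationals $c'>0$, $z\in(0,1)$, $\rho>1$. For large $j$ define:
\[ n_j=\rho^j,\quad\lambda_j=\log\log n_j,\quad U_j=\frac{c'n_j}{z\lambda_j},\quad u_j(\tau)=U_j-\frac{c'\min[S(\tau),n_j]}{\lambda_j} \]
Then $u_j(\tau)\ge(1-z)U_j$. Apply Lemma \ref{lem:log} with $\sigma=0$, $u=u_j$, $r=\rho\lambda_j$. The failure probabilities $(j\log\rho)^{-\rho}$ are summable, so w.p.1 inequality (\ref{eq:log}) holds for all large $j$ and all $t$.

Consider such a path on which $S(t)\to\infty$ and $c<c'$. If $\sqrt{n_j}\le S(\tau)\le n_j$, then $\log\log S(\tau)\ge\lambda_j-\log2$, so $\Psi(\tau)\le c'S(\tau)/\lambda_j$ for large $j$. If $S(\tau)<\sqrt{n_j}$, then $\Psi(\tau)=O(\sqrt{n_j})=o(U_j)$. Thus, uniformly over slots with $S(\tau)\le n_j$:
\[ u_j(\tau)+\Psi(\tau)\le(1+o(1))U_j \]
Now suppose $n_{j-1}<S(t)\le n_j$. Because the integrand below is increasing:
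\[ \sum_{\tau<t}\frac{b(\tau)}{u_j(\tau)}\le\int_0^{n_j}\frac{dy}{U_j(1-zy/n_j)}=\frac{n_j}{zU_j}\log\frac1{1-z} \]
The logarithmic term of (\ref{eq:log}) is bounded in $j$. Multiplying (\ref{eq:log}) by $(1+o(1))U_j$ and using $n_j<\rho S(t)$ yields:
\[ \ls\frac{F(t)}{S(t)}\le\frac\rho z\left(\log\frac1{1-z}+\rho c'\right) \]
Let $\rho\downarrow1$, then $c'\downarrow c$, then $z\to1-1/\Gamma(c)$. For $c>0$ the right side tends to $(\log\Gamma+c)/(1-1/\Gamma)=\Gamma$. For $c=0$ it tends to 1. This proves (a).

\subsection{Proof of Part (b)}

The idea is to restart Lemma \ref{lem:log} whenever $\Psi$ reaches a new dyadic level. Fix $\eta\in(0,1)$. For $k\ge1$ put $\sigma_{k,k}=2^k$. For $0\le j<k$, let $\sigma_{k,j}$ be the first slot of the block $[2^k,2^{k+1})$ with $\Psi(t)>2^{k-j}$, or $2^{k+1}$ if there is none. For $1\le j\le k$, \emph{segment} $(k,j)$ is the interval $[\sigma_{k,j},\sigma_{k,j-1})$. On it we have $\Psi\le2^{k-j+1}$.

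Call the segment \emph{bad} if, for some $t\in(\sigma_{k,j},\sigma_{k,j-1}]$:
\begin{equation}\label{eq:bad}
\sum_{\tau=\sigma_{k,j}}^{t-1}f(\tau)>(1+\eta)\left[b(t-\sigma_{k,j})+2^{k-j+1}(1+j^2/\eta)\right]
\end{equation}
Apply Lemma \ref{lem:log} with the constant $u=2^{k-j+1}/\eta$ and $r=j^2$, and use $\log(1+x)\le x$. Given $\Hs(\sigma_{k,j})$, the segment is bad with probability at most $e^{-j^2}1\{\sigma_{k,j}<2^{k+1}\}$. For $j<k$, this indicator equals $1\{m_k>2^{-j}\}$, which is at most $2^{jq}m_k^q$. The conditional probabilities therefore sum to at most:
\[ \sum_ke^{-k^2}+\Big(\sum_j2^{jq}e^{-j^2}\Big)\sum_km_k^q \]
List the segments in time order. Whether one is bad is known when the next begins. By L\'evy's lemma, on the event in (b) only finitely many are bad, w.p.1.

On that event $m_k\to0$. Hence for large $k$ the segments cover their block, and the non-empty ones have $j\ge j_k$, where $j_k\to\infty$. Their additive terms in (\ref{eq:bad}) total at most $2^{k+2}\sum_{j\ge j_k}2^{-j}(1+j^2/\eta)=o(2^k)$. Summing over blocks gives $F(t)\le(1+\eta)bt+o(t)$. Letting $\eta\downarrow0$ proves (b). Part (c) is proved in Appendix A.

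\subsection{A Test on the Peaks}

\begin{cor}\label{cor:peak} Suppose $\Delta(t)\le b$ for a constant $b$. Suppose there is a summable sequence $s_i$ such that, for all large $i$ and every power of two $n\ge2^i$:
\begin{equation}\label{eq:peak}
\Pr\left[\max_{t<n}\Psi(t)\ge2^i\right]\le s_i\,n\,2^{-i}
\end{equation}
Then $\Psi(t)/t\to0$ and (\ref{eq:star}) holds, w.p.1.
\end{cor}
\begin{IEEEproof}
Setting $s_i=1$ for the remaining $i\ge0$ makes (\ref{eq:peak}) true for them as well. Then $\Pr[m_k\ge2^{-j}]\le2^{j+1}s_{k-j}$ for $0\le j\le k$, so:
\[ \E{\min[m_k,1]^2}\le4^{-k}+\sum_{j=0}^k4^{1-j}2^{j+1}s_{k-j} \]
This is summable in $k$. Hence $\sum_km_k^2<\infty$ w.p.1, and Theorem \ref{thm:main}(b) applies.
\end{IEEEproof}

For bounded $\Psi(0)$, the maximal inequality already gives (\ref{eq:peak}) with \emph{bounded} $s_i$. The task in the next two sections is to improve bounded to summable.

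\section{General Lyapunov Functions --- Proving Theorem \ref{thm:test}}\label{sec:general}

We prove (a) here and (b) in Appendix B. We may assume $\Psi(0)\le\psi_0$ for a constant $\psi_0$. Indeed, setting $\Psi\equiv1$ on the event $\{\Psi(0)>\psi_0\}$ preserves the hypotheses, and we can let $\psi_0\to\infty$ afterward.

\subsection{Changing the Slope of the Lyapunov Function}

Given a slope function $v$, put $\phi(x)=\int_0^xv(y)dy$ and define the remainder:
\[ R(x,x')\triangleq\phi(x')-\phi(x)-v(x)(x'-x)=\int_x^{x'}[v(y)-v(x)]dy \]
For $A\ge1$, let $C_A$ be the supremum of $(s\log s-s+1)/(\sqrt s-1)^2$ over $0<s\le4A$, $s\ne1$. This is finite. Suppose that $x'\le4Ax$, and that $[v(y)-v(x)]/\log(y/x)\le\lambda$ for all $y$ strictly between $x$ and $x'$, where $\lambda\ge0$. Integration gives:
\begin{equation}\label{eq:small}
R(x,x')\le\lambda\left[x'\log(x'/x)-x'+x\right]\le C_A\lambda\big(\sqrt{x'}-\sqrt x\big)^2
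\end{equation}
For larger moves we use the elementary implication:
\begin{equation}\label{eq:big}
x'>4Ax\quad\Longrightarrow\quad\big(\sqrt{x'}-\sqrt x\big)^2\ge x'/4>Ax
\end{equation}

\subsection{One Lyapunov Function for Each Level}

Choose $A\ge1$ with $\E{Y1\{Y>A\}}\le1/32$. Then choose $\theta\in(0,1/2]$ with $2\sqrt A\,C_AC_0\theta\le1/2$. Call a non-negative function $v$ on $(0,\infty)$ \emph{regular} if $v(y)\le v(x)\max[y/x,x/y]^\theta$ for all $x,y$. For regular $v$:
\begin{equation}\label{eq:phi}
xv(x)/2\le\phi(x)\le2xv(x)
\end{equation}
Extend $g$ by $g(x)=g(1)$ for $x<1$, and define the operator:
\[ \mathcal{T}v(x)\triangleq\E{Y1\{Y>A\}\,v(4g(x)Y)} \]
Since $g(y)/g(x)\le\max[y/x,x/y]$, this operator preserves regularity. For $i\ge0$ define:
\[ v_i^0(x)\triangleq\min[x/2^i,2^i/x]^\theta,\qquad v_i\triangleq\sum_{n=0}^\infty16^n\mathcal{T}^nv_i^0 \]
The sum $\sum_iv_i^0(x)$ is bounded uniformly in $x$, and $\mathcal{T}$ multiplies the supremum of a non-negative function by at most $1/32$. Hence each $v_i$ is finite and regular, and:
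\begin{equation}\label{eq:vi}
\sum_{i}v_i(1)<\infty,\qquad v_i(2^i)\ge1,\qquad\mathcal{T}v_i\le v_i/16
\end{equation}
Let $\phi_i$ be the integral of $v_i$.

\begin{lem}\label{lem:family} For all $i$ and $t$, $\E{\phi_i(\Psi(t+1))|\Hs(t)}\le\phi_i(\Psi(t))+b\sqrt a\,v_i(1)$.
\end{lem}
\begin{IEEEproof}
Write $x=\Psi(t)$ and $x'=\Psi(t+1)$. All expectations are conditional on $\Hs(t)$.

Suppose first that $x'\le4Ax$. We have $1-s^\theta\le\theta\log(1/s)$ for $s\le1$, and $s^\theta-1\le2\sqrt A\,\theta\log s$ for $1\le s\le4A$. By regularity, (\ref{eq:small}) applies with $\lambda=2\sqrt A\,\theta v_i(x)$. By (\ref{eq:var}) and the choice of $\theta$, these moves contribute at most $v_i(x)f(t)/2$ to $\E{R}$.

Suppose next that $x'>4Ax$. Then $R\le\phi_i(x')$. By (\ref{eq:big}) and $g(x)\le x$, this is at most $\phi_i(4Z(t))1\{Z(t)>Ag(x)\}$, a non-decreasing function of $Z(t)$. By (\ref{eq:up}), (\ref{eq:phi}), (\ref{eq:vi}) and (\ref{eq:foster}), these moves contribute at most:
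\[ \E{\phi_i(4g(x)Y)1\{Y>A\}}\le8g(x)\mathcal{T}v_i(x)\le v_i(x)f(t)/2 \]
The drift of $\phi_i(\Psi)$ is thus at most $v_i(x)[\Delta(t)+f(t)]=b\,v_i(x)1\{x\le a\}$. By regularity this is at most $b\sqrt a\,v_i(1)$.
\end{IEEEproof}

\subsection{Completing the Proof of Theorem \ref{thm:test}(a)}

By Lemma \ref{lem:family}, $\phi_i(\Psi(t))+(n-t)b\sqrt a\,v_i(1)$ is a non-negative supermartingale for $t\le n$. Also $\phi_i(2^i)\ge2^{i-1}$ and $\phi_i(\Psi(0))\le2\psi_0^{3/2}v_i(1)$. The maximal inequality gives (\ref{eq:peak}) with $s_i$ a constant multiple of $v_i(1)$, which is summable. Corollary \ref{cor:peak} yields $\Psi(t)/t\to0$ and (\ref{eq:star}). In particular, $\ls\avg f(\tau)\le b$.

It remains to bound the average drift from above. Fix $\eta>0$ and take $v(x)=\max[0,1-\theta\log^+(x/a)]$, with new values of $A$ and $\theta$. Apply (\ref{eq:small}) to $-v$ when $x'\le4Ax$. Otherwise use $-R\le x'$, (\ref{eq:big}) and (\ref{eq:up}). This gives:
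\[ \E{-R|\Hs(t)}\le\big(C_AC_0\theta+4\E{Y1\{Y>A\}}\big)f(t)\le\eta f(t) \]
where the last step holds if $A$ is large and then $\theta$ is small. Moreover $v(\Psi(t))\Delta(t)\ge\Delta(t)$, because $v=1$ on $[0,a]$ and $\Delta(t)\le0$ when $\Psi(t)>a$. So the drift of $\phi(\Psi)$ is at least $\Delta(t)-\eta f(t)$. As $\phi$ is bounded, Kolmogorov's law shows that this drift has time average 0. Hence $\ls\avg\Delta(\tau)\le\eta b$, and $\eta$ is arbitrary.

\section{Quadratic Lyapunov Functions --- Proving Theorem \ref{thm:quad}}\label{sec:quad}

Put $\Psi(t)=1+\|\Q(t)\|^2$. By (\ref{eq:dpp})--(\ref{eq:pen}) and equivalence of norms, $\Delta(t)\le b-2\epsilon'\sqrt{\Psi(t)}$ for some $b\ge1$ and $\epsilon'\in(0,1/2]$. Thus (\ref{eq:foster}) holds with $g(x)=\epsilon'\sqrt x$ and $a=(b/\epsilon')^2$. Also:
\[ Z(t)\le\big(\|\Q(t+1)\|-\|\Q(t)\|\big)^2\le d(t)^2 \]

It suffices to establish (\ref{eq:star}) and, under (A)--(D), that $\Psi(t)/t\to0$. Indeed, averaging (\ref{eq:dpp}) and using (\ref{eq:star}) gives:
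\[ \ls\avg\Big[V\E{p(\tau)|\Hs(\tau)}+\epsilon\sum_k|Q_k(\tau)|\Big]\le B+Vp^* \]
This implies (\ref{eq:c2}). It also implies (\ref{eq:c1}), since $p(t)-\E{p(t)|\Hs(t)}$ has time average 0 by Kolmogorov's law. The first assertion of the theorem now follows from Theorem \ref{thm:main}(a).

\subsection{Condition (A)}

Here (\ref{eq:up}) holds with $Y^2/\epsilon'$ in place of $Y$. Let $\delta(t)=\Psi(t+1)-\Psi(t)$. Since $Z(t)\le|\delta(t)|=2\max[\delta(t),0]-\delta(t)$:
\[ \E{Z(t)|\Hs(t)}\le4\|\Q(t)\|\E{Y}+2\E{Y^2}-\Delta(t) \]
Both $-\Delta(t)$ and $\epsilon'\sqrt{\Psi(t)}$ are at most $f(t)$. So (\ref{eq:var}) holds, and Theorem \ref{thm:test}(a) applies.

\subsection{A Crossing Inequality}

For (B)--(D) we verify (\ref{eq:peak}). As before we may assume $\Psi(0)\le\psi_0$, by setting $\Q\equiv0$ on the complementary event. Let $C$ denote constants that do not depend on $i$ or $n$. Theorem \ref{thm:exp} and Markov's inequality give:
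\begin{equation}\label{eq:occ}
\sum_{t<n}\Pr[\Psi(t)\ge x]\le Cn/\sqrt x
\end{equation}

\begin{lem}\label{lem:cross} There is an absolute constant $C_*$ with the following property. Let $r\ge2$ and $H\ge2^ra$. Let $\sigma\le\sigma'$ be bounded stopping times with $\Psi(\sigma)\le2^{-r}H$ on $\{\sigma<\sigma'\}$. Then the probability that $\Psi(t)\ge H$ for some $t\in(\sigma,\sigma']$ is at most:
\[ \frac{C_*}H\,\E{\sum_{t=\sigma}^{\sigma'-1}\min[d(t)^2,H]\left(\frac1r1\{\Psi(t)>2^{-r-2}H\}+1\{d(t)^2>2^{-r-2}H\}\right)} \]
\end{lem}
\begin{IEEEproof}
Take $v(x)=\min[1,r^{-1}\log_2^+(2^rx/H)]$. Then $\phi$ vanishes on $[0,2^{-r}H]$ and $\phi(H)\ge H/4$. Follow $\phi(\min[\Psi,H])$ from $\sigma$ until $\sigma'$, stopping early if $\Psi$ reaches $H$.

On each of these slots write $x=\Psi(t)$ and $x'=\min[\Psi(t+1),H]$. The linear term $v(x)(x'-x)$ has conditional mean at most $v(x)\Delta(t)$. This is non-positive, because $v(x)>0$ forces $x>a$. The required probability is therefore at most $4/H$ times the expected sum of the remainders.

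Note that $(\sqrt{x'}-\sqrt x)^2\le\min[d(t)^2,H]$, and that $R=0$ unless $\max[x,x']>2^{-r}H$. If $x'\le4x$, then (\ref{eq:small}) with $A=1$ and $\lambda=2/r$ gives the first term. If $x'>4x$, then $R\le x'$ and (\ref{eq:big}) give the second.
\end{IEEEproof}

The two terms correspond to two ways of reaching a high level: climbing through $r$ dyadic levels, or jumping over them. Balancing the two produces the factor $\sqrt{\log}$.

\subsection{Conditions (C) and (D)}

Take $H=2^i$, $r=\lceil\sqrt i\rceil$, $\sigma=0$, $\sigma'=n$. Let $i$ be so large that $2^{i-r-2}\ge2^{i/2}\ge\max[a,\psi_0]$. By (\ref{eq:occ}), slots with $d(t)^2\le2^{i/8}$ contribute at most $Cn2^{-i/8}$ to the expectation in Lemma \ref{lem:cross}. Hence (\ref{eq:peak}) holds with $s_i=C(2^{-i/8}+\sup_t\E{\chi_i(d(t)^2)})$, where:
\[ \chi_i(z)\triangleq\min[z,2^i]\left(\frac1{\sqrt i}1\{z>2^{i/8}\}+1\{z>2^{i-\lceil\sqrt i\rceil-2}\}\right) \]

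Under (D), we have $\chi_i(z)\le2z1\{z>2^{i/8}\}$. So $\E{\chi_i(d(t)^2)}\le2D/\ell(2^{i/16})$, which is summable in $i$.

Under (C), we have $\E{\chi_i(d(t)^2)}\le\E{\chi_i(Y^2)}$, since $\chi_i$ is non-decreasing. It suffices to show that $\sum_i\chi_i(z)\le Cz\sqrt{\log(2+z)}$. The terms with $2^i\le z$ total at most $4z$. Among the others, the first indicator requires $i<8\log_2z$, and $1/\sqrt i$ sums to $O(\sqrt{\log z})$ over that range. The second indicator requires $\log_2z<i<\log_2z+\lceil\sqrt i\rceil+2$, which holds for $O(\sqrt{\log(2+z)})$ values of $i$.

\subsection{Condition (B)}

A \emph{window of order $i$} is an interval $I_m=[m8^i,(m+1)8^i)$ with $m\ge0$. For $n$ a multiple of $8^i$, let $N_i(n)$ count the windows of order $i$ in $[0,n)$ on which $\Psi$ reaches $16^i$. Define $q_i\triangleq\sup_n16^i\E{N_i(n)}/n$, which is at most $2^i$. If $\sum_iq_i<\infty$, then (\ref{eq:peak}) holds with $s_j=16q_{\lfloor j/4\rfloor}$.

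Fix $\eta\in(0,1/16]$. Call a window of order $i$ \emph{heavy} if the sum of $Y(t)^2$ over it is at least $\eta16^i/2$. By stationarity, all windows of order $i$ are heavy with the same probability $\pi_i$.

\emph{Claim 1:} $\sum_i2^i\pi_i\le4\E{Y(0)^2}/\eta$.

Give each window of order $i$ the weight $16^i$. Such a window and all its subwindows together weigh $\sum_{j\le i}8^{i-j}16^j\le2\cdot16^i$. The maximal heavy windows inside $[0,8^J)$ are disjoint. Therefore all heavy windows there weigh at most $(4/\eta)\sum_{t<8^J}Y(t)^2$. Taking expectations, dividing by $8^J$, and letting $J\to\infty$ proves the claim.

Now take $i$ large, $H=16^i$, $r=2$, and $m\ge1$. Let $\sigma$ be the first slot of $I_{m-1}$ with $\Psi<16^{i-1}$. If there is none, let $\sigma$ be the last slot of $I_m$. Let $\sigma'$ be the first $t$ with $\sum_{\tau=\sigma}^{t-1}d(\tau)^2\ge\eta H$, or the last slot of $I_m$ if that comes earlier.

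The sum in Lemma \ref{lem:cross} is always at most $4H$. Suppose neither $I_{m-1}$ nor $I_m$ is heavy. Then $\sigma'$ is the last slot of $I_m$ and the second indicator vanishes. The sum is then at most $\eta H$, and it is zero unless $\Psi$ reaches $16^{i-1}$ on one of the two windows. Hence:
\begin{align*}
\Pr\Big[\max_{I_m}\Psi\ge16^i\Big]\le{}&\Pr\Big[\min_{I_{m-1}}\Psi\ge16^{i-1}\Big]+(2+8C_*)\pi_i\\
&+C_*\eta\Pr\Big[\max_{I_{m-1}\cup I_m}\Psi\ge16^{i-1}\Big]
\end{align*}
For $m=0$, take $\sigma=0$ and $I_{-1}=\emptyset$. The same bound then holds without its first term.

Sum over the windows in $[0,n)$. By (\ref{eq:occ}), the first terms total at most $Cn8^{-i}4^{-i}$. The last terms total at most $2C_*\eta\E{N_{i-1}(n)}$. Thus:
\[ q_i\le C2^{-i}+C2^i\pi_i+32C_*\eta\,q_{i-1} \]
Choose $\eta$ with $32C_*\eta\le1/2$. Claim 1 then gives $\sum_iq_i<\infty$. This completes the proof of Theorem \ref{thm:quad}.

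\section{Applications}\label{sec:app}

\subsection{Networks with Infinite Variance}

Consider the network model of \cite{now}\cite{neely}, with actual and virtual queues collected in one non-negative vector. On each slot the controller observes an event $\omega(t)$, i.i.d. over slots and independent of $\Hs(t)$. Its action determines a net input $\boldsymbol{x}(t)\in\mathbb{R}^K$ and a penalty $p(t)$, and:
\[ Q_k(t+1)=\max[Q_k(t)+x_k(t),0] \]
Assume (\ref{eq:pen}). Writing $|\cdot|$ for the Euclidean norm, assume that every action has $|\boldsymbol{x}(t)|\le G(\omega(t))$, where $\E{G^\nu}<\infty$ for some $1<\nu\le2$. For $\nu<2$, a quadratic Lyapunov function may have infinite drift.

Let $\boldsymbol{J}(\boldsymbol{q})\triangleq|\boldsymbol{q}|^{\nu-2}\boldsymbol{q}$, with $\boldsymbol{J}(0)=0$. On each slot, choose an action that minimizes $Vp(t)+\boldsymbol{J}(\Q(t))\cdot\boldsymbol{x}(t)$ to within 1, where $V>0$. Put $\Psi(t)=1+|\Q(t)|^\nu/\nu$. The gradient $\boldsymbol{J}$ is H\"older continuous of order $\nu-1$, so for a constant $D_\nu$:
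\[ \Psi(t+1)-\Psi(t)\le\boldsymbol{J}(\Q(t))\cdot\boldsymbol{x}(t)+D_\nu G(\omega(t))^\nu \]
Suppose some randomized policy that depends only on $\omega(t)$ has mean penalty $p^*$ and has $\E{x_k(t)}\le-\epsilon<0$ for all $k$. Comparing with that policy gives, for $B=1+D_\nu\E{G^\nu}$:
\[ \Delta(t)+V\E{p(t)|\Hs(t)}\le B+Vp^*-\epsilon|\Q(t)|^{\nu-1} \]
Since $\nu/2\le1$, we have $Z(t)\le G(\omega(t))^\nu$. Theorem \ref{thm:test} applies with $g\equiv1/2$ and $Y=2G^\nu$. Averaging as in Section \ref{sec:quad} shows that w.p.1 we have $|\Q(t)|=o(t^{1/\nu})$ and:
\[ \ls\avg p(\tau)\le p^*+\frac BV,\qquad\ls\avg|\Q(\tau)|^{\nu-1}\le\frac{B+V(p^*-p_{min})}\epsilon \]
The constant $B$ does not depend on the comparison policy. In the first bound, $p^*$ can therefore be replaced by its infimum over all strictly feasible such policies. The exponent $\nu-1$ cannot be raised, even for a single queue with i.i.d. input \cite{kw}.

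\subsection{Geometric Drift}

Suppose $\Psi(t)\ge1$ and $\E{\Psi(t+1)|\Hs(t)}\le\rho\Psi(t)+b$, where $0\le\rho<1$. Suppose also that $\Psi(t+1)\le Y(t)\Psi(t)$, where the $Y(t)$ are identically distributed and integrable, and $Y(t)$ is independent of $\Hs(t)$. This is the usual situation for exponential Lyapunov functions. Theorem \ref{thm:test} applies with $g(x)=(1-\rho)x/2$ and gives:
\[ \ls\avg\Psi(\tau)\le\frac b{1-\rho}\quad(w.p.1) \]
The bound is for $\Psi$ itself, with the same constant as in expectation, under any history dependent control that satisfies these hypotheses.

\subsection{Setting the Drift to Zero}

The drift method of \cite{es} derives backlog estimates from the identity $\E{\Delta}=0$ in steady state. Theorem \ref{thm:test}(a) supplies the same identity for pure time averages, for each test function that satisfies (\ref{eq:foster})--(\ref{eq:var}) with $\E{Y}<\infty$. No stationary distribution needs to exist.

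\section{Conclusions}

A drift inequality can fail along a sample path only through high peaks of the Lyapunov function. Peaks of order $o(t/\log\log t)$ cause no loss, and at the critical scale the worst loss is the factor $\Gamma(c)$. Reducing the question to peaks gives an exact one-slot test for general Lyapunov functions, and sharp thresholds for the drift-plus-penalty theorem. For queue changes with a stationary envelope, second moments are enough for the probability 1 guarantees.

\section*{Appendix A --- Proof of Theorem \ref{thm:main}(c)}

Let $M(t)=ct/\log\log t$, and start from a slot beyond which $M$ is increasing and at least 1. On slot $t$, a job of size $M(t)$ is born with probability $1/M(t)$. It is present on slots $t+1,\ldots,t+N_t$, where $N_t$ is geometric on $\{1,2,\ldots\}$ with mean $\sqrt{M(t)}$. All these choices are independent, and $\Hs(t)$ records the jobs present up to slot $t$. Let $Q(t)^2$ be the total size of the jobs present.

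Births add at most 1 to the drift. A present job of size $M$ leaves with probability $1/\sqrt M$ and so subtracts $\sqrt M$. Since the square root is subadditive, $\Delta(t)\le1-Q(t)$.

The probability that a job is born on slot $t$ and another is born during its stay is at most $M(t)^{-3/2}$. This is summable, as is $\Pr[N_t>t^{3/4}]$. So w.p.1, eventually at most one job is present at a time and $N_t\le t^{3/4}$. Infinitely many jobs are born, and therefore $\ls Q(t)^2\log\log t/t=c$.

Put $n_k=k^k$ and $\lambda_k=\log\log n_k\sim\log k$. Let $X_k$ be the sum of $\sqrt{M(t)}N_t$ over the jobs born in $[n_{k-1},n_k)$. The $X_k$ are independent, and $\ls F(t)/t\ge\limsup_kX_k/n_k$.

Fix $z<1$ and let $\beta=z/M(n_k)=z\lambda_k/(cn_k)$. For a job of size $M=M(t)$ born in this range, and large $k$:
\[ \E{e^{\beta\sqrt MN_t}}=\frac1{1-\sqrt M(1-e^{-\beta\sqrt M})}=\frac1{1-(1+o(1))\beta M} \]
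Also $\beta M=zt/n_k+o(1)$. Both estimates are uniform in $t$. Slot $t$ thus contributes $(1+o(1))\beta/(1-zt/n_k)$ to $\log\E{e^{\beta X_k}}$, and:
\[ \frac1{\lambda_k}\log\E{e^{z\lambda_kX_k/(cn_k)}}\to\frac zc\int_0^1\frac{ds}{1-zs}=-\frac1c\log(1-z) \]
By monotonicity the limit is infinite for $z\ge1$.

The G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} applies to a limit of this kind that is finite near 0, lower semicontinuous, differentiable inside its domain, and steep at the boundary. It gives the large deviation lower bound on open sets, with the Legendre transform as rate. Here, for $x>1$:
\[ \Pr[X_k/n_k>x]\ge\exp\left(-\lambda_k\left[\frac{x-1-\log x}c+o(1)\right]\right) \]
For $x<\Gamma(c)$ these probabilities have an infinite sum. The second Borel--Cantelli lemma gives $\ls F(t)/t\ge\Gamma(c)$ w.p.1. Part (a) gives the reverse inequality.

\section*{Appendix B --- Proof of Theorem \ref{thm:test}(b) and Theorem \ref{thm:sharp}(a),(c)}

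Let $W\ge0$ have infinite mean. For each integer $j\ge1$, the sequence $\Pr[W\ge jt]$ is non-increasing in $t$ and has an infinite sum. By Cauchy condensation, so does its minimum with $1/(jt)$. Letting $j$ increase slowly with $t$, we obtain numbers $u_t\ge2$ such that:
\begin{equation}\label{eq:ut}
u_t/t\to\infty,\qquad\sum_t\pi_t=\infty,\qquad\mbox{where }\pi_t\triangleq\min\big[\Pr[W\ge u_t],1/u_t\big]
\end{equation}
Each example below rests in a base state, jumps away on slot $t$ with probability $\pi_t$, and then descends deterministically. Since $\sum_t\pi_t=\infty$, it jumps infinitely often w.p.1.

\begin{IEEEproof}[Proof of Theorem \ref{thm:test}(b)]
Take $W=g(1)Y$. The base state is $\Psi=1$, the jump goes to $u_t$, and the descent is $x\mapsto\max[x-g(x),1]$. Since $g(x)\le x/2$ and $Z(t)\le|\Psi(t+1)-\Psi(t)|$, conditions (\ref{eq:foster})--(\ref{eq:var}) hold with $a=b=2$ and $C_0=1$.

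A descent from $u$ takes at most $u/g(1)+1$ slots and has total drift $1-u$. The drift on any earlier slot is at most 1. By (\ref{eq:ut}), the limit inferior in (\ref{eq:star}) is at most $-g(1)$. If $g$ is unbounded, the descent takes $o(u)$ slots, while $g(\Psi)$ sums to at least $u-1$ over it. The time averages of $g(\Psi)$ are then unbounded.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:sharp}(a),(c)]
For (a), take $W=Y^2$. The base state is $Q=0$, the jump goes to $\sqrt{u_t}$, and the descent is $Q\mapsto\max[Q-1,0]$. Trigger the jump by the event $\{Y(t)^2\ge u_t\}$ together with an independent coin. Then $d(t)\le Y(t)$ and $\Delta(t)\le1-Q(t)$. A descent accumulates backlog at least $u_t/2$ in $\lceil\sqrt{u_t}\rceil$ slots, so the time averages are unbounded.

For (c), use the same queue with $\Pr[Y\ge y]=\ell(1)/(y^2\ell(y))$ for $y\ge1$, so that $\E{Y^2}=\infty$. In the base state, $\E{d(t)^2\ell(d(t))|\Hs(t)}=\pi_tu_t\ell(\sqrt{u_t})\le\ell(1)$. During a descent, $d(t)\le1$.
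\end{IEEEproof}

\section*{Appendix C --- Proof of Theorem \ref{thm:sharp}(b)}

The queue jumps to one of the $r$ dyadic levels below a target and then tries to reach the target by a random walk. The step size of the walk is drawn from $r^2$ different scales, so that no scale is used too often.

Since $\ell(2^{7r^2})=o(r)$, we can choose integers $r_n\ge2^n+4$, with $r_{n+1}\ge2r_n$, such that:
\begin{equation}\label{eq:rn}
\sum_{n\ge1}4^n\ell(2^{7r_n^2})/r_n<\infty
\end{equation}
In stage $n$ write $r=r_n$, $J=r^2$, $\kappa=4^n/r^3$. The stage has one \emph{block} for each integer $k\in[6J,7J)$. Block $k$ has target $H=2^k$ and occupies the slots $[T,4T)$, where $T=4^{k-n}$. The blocks of all stages are disjoint, and $4^n\le H\le T$. Outside the blocks, $Q=0$.

\emph{Dynamics.} Suppose $t\in[T,2T)$ and $Q(t)=0$. For each pair of integers $i\in[k-r,k)$ and $s\in[4J,5J)$, with probability $\kappa4^{-i}/J$ the queue jumps to $2^i$ and starts a walk with step $h=2^s$. Otherwise an empty queue stays empty. The drift on such a slot is $r\kappa\le1$.

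From state $x$ the walk moves to $x+h$ with probability $\frac12-\frac h{4x}-\frac1{4h}$, and to $x-h$ otherwise. A direct calculation gives $\Delta(t)=-x$. The walk ends at 0, at $H$ (a \emph{success}), or after $T$ steps. The queue then falls by 1 per slot, and is empty by slot $4T$. Thus $\Delta(t)\le1-Q(t)$ always, and the blocks are independent.

\emph{One walk.} Let $N$ be its number of steps. The function $\psi(y)=y(1+\log(H^2/y))$ is non-negative and non-decreasing on $[0,H^2]$. The inequality $z\log z-z+1\ge(\sqrt z-1)^2$ gives:
\[ \psi(y')\le\psi(y)+\psi'(y)(y'-y)-\big(\sqrt{y'}-\sqrt y\big)^2 \]
So $\psi(Q^2)$ has drift at most $-h^2$ during the walk, and:
\begin{equation}\label{eq:N}
\E{N}\le\psi(4^i)/h^2\le3r4^{i-s}
\end{equation}
At the end of the walk, the mean of $Q^2$ is at least $4^i-H\E{N}$. It is also at most $H^2(\Pr[\mbox{success}]+\E{N}/T)$. Since $H^2/T\le H$ and $h^2\ge2^JH$:
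\begin{equation}\label{eq:succ}
H^2\Pr[\mbox{success}]\ge4^i(1-6r2^{-J})\ge4^i/2
\end{equation}

\emph{Marginal distributions.} Fix a slot in the block. It carries a jump to $2^i$ with probability at most $\kappa4^{-i}$. Summing over starting times and using (\ref{eq:N}), it carries a walk step of size $2^s$ with probability at most:
\[ \sum_i\frac{\kappa4^{-i}}J\,3r4^{i-s}=3\kappa4^{-s} \]
In particular, a walk is in progress with probability less than $1/4$. All other changes have size at most 1.

Let $Y=2^j$ with probability $3\kappa4^{-j}$, for each stage and each integer $j\in[4J,7J)$. Let $Y=1$ otherwise. Then $Y$ dominates every $d(t)$ in distribution. By (\ref{eq:rn}):
\[ \E{Y^2\ell(Y)}\le\ell(1)+9\sum_n4^n\ell(2^{7r_n^2})/r_n<\infty \]

\emph{Infinitely many successes.} By (\ref{eq:succ}), a slot of $[T,2T)$ with an empty queue starts a successful walk with probability at least $r\kappa/(2H^2)=1/(2JT)$. Let $\pi$ be the probability that the block contains a success. On each of these $T$ slots, the probability that the queue is empty and no success has yet occurred is at least $3/4-\pi$. Splitting according to the starting slot of the first success gives $\pi\ge(3/4-\pi)/(2J)$, so $\pi\ge1/(4J)$.

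These probabilities sum to at least $1/4$ in every stage. By independence, infinitely many blocks contain a success w.p.1. At the end of such a block the time average backlog is at least $(H^2/2)/(4T)=4^n/8$, which tends to infinity.

\section*{Appendix D --- Proof of Theorem \ref{thm:free}}

Use $\Psi$, $b$, $\epsilon'$ from Section \ref{sec:quad}, and fix $\theta\in(0,1/2)$. The maximal inequality gives:
\[ \Pr\Big[\max_{t\le n}\Psi(t)\ge n^{1+\theta}\,\Big|\,\Hs(0)\Big]\le\frac{\Psi(0)+bn}{n^{1+\theta}} \]
This is summable over powers of two. Hence $\Psi(t)=O(t^{1+\theta})$ w.p.1, which proves (a).

For an integer $u\ge1$, take $v(x)=\min[1,(u/x)^\theta]$. Its integral $\phi$ is concave, so $\phi(\Psi)$ has drift at most $v(\Psi(t))\Delta(t)\le b$. Also $\phi(\Psi(t))=O(t^{1-\theta^2})$. Applying Theorem \ref{thm:main}(a) to $\phi(\Psi)$, with cost $b-v(\Psi(t))\Delta(t)$, yields:
\begin{equation}\label{eq:damped}
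\liminf_{t\to\infty}\avg v(\Psi(\tau))\Delta(\tau)\ge0\quad(w.p.1)
\end{equation}
For $u=1$ we have $v(\Psi)\Delta\le b-\epsilon'\Psi^{1/2-\theta}$. Thus (\ref{eq:damped}) proves (b) with $\gamma=1-2\theta$.

For (c), the process $\beta(t)=V\E{p(t)|\Hs(t)}-B-Vp^*$ is bounded and satisfies $\beta(t)\le-\Delta(t)$. Hence, for a constant $C$ that does not depend on $u$:
\[ \beta(t)\le-v(\Psi(t))\Delta(t)+C\,1\{\Psi(t)>u\} \]
Take time averages, use (\ref{eq:damped}) and (b), and let $u\to\infty$. This gives $\ls\avg\beta(\tau)\le0$. Kolmogorov's law lets us replace $\E{p(t)|\Hs(t)}$ by $p(t)$, which proves (\ref{eq:c1}).

\begin{thebibliography}{99}
\bibitem{freedman} D.~Freedman. Another note on the Borel--Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Annals of Probability}, vol. 1, 1973.
\end{thebibliography}

\end{document}
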